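\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem*{Notation}{Notation}
\allowdisplaybreaks

\title{Entropy Power Inequalities on Riemannian Manifolds\\
\emph{via} Normal Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shannon's entropy power inequality (EPI) is extended from sums in Euclidean
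space to Fr\'echet means on a Riemannian manifold. On a sufficiently small ball
around a point of positive Ricci curvature, it holds with exactly the Euclidean
constants, for any number of independent variables, any weights and any
densities of finite entropy. The radius depends only on the geometry. A local
version with a curvature term characterizes lower bounds on the Ricci
curvature. On spheres of sufficiently large dimension, the EPI for the midpoint
of two independent variables holds without any restriction on their supports,
with an asymptotically optimal gain due to curvature. The proofs rest on an EPI
for nearly additive maps whose error is quadratic in the nonlinearity.
\end{abstract}

\section{Introduction}

The entropy power inequality (EPI) of Shannon and Stam~\cite{Shannon,Stam}
bounds the entropy of a weighted average $Z=\sum_i w_iX_i$ of independent
variables in $\R^n$. With $N(X)=e^{2h(X)/n}$, it reads
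\begin{equation}\label{epi}
N(Z)\geq\sum_{i=1}^m w_i^2\,N(X_i).
\end{equation}
Its resemblance to the Brunn--Minkowski inequality~\cite{CostaCover} was
explained by Dembo, Cover and Thomas~\cite{DCT}, who placed both in one family
of inequalities for R\'enyi entropies. Rioul~\cite{Rioul17,Rioul18} derived
this family from transport of normal variables followed by a rotation.

On the Brunn--Minkowski side, transport arguments extend to curved spaces.
Nonnegative Ricci curvature is equivalent to concavity of the entropy along
optimal transport~\cite{CMS,RenesseSturm}. This fact underlies the synthetic
theory of Ricci curvature~\cite{LottVillani,Sturm}, and the concavity extends
to barycenters of several measures~\cite{KimPass}. In these results the
variables are \emph{optimally coupled}. The transport proof of the EPI suggests
asking what happens when they are \emph{independent}: does~\eqref{epi} hold for
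the center of mass of independent points on a manifold?

We are not aware of a published answer. Work on entropy power on manifolds
concerns its concavity along heat flows (see~\cite{WuYu} and its references),
and the EPIs of~\cite{GKSW} concern the group law of a compact group. The
closest result is the nonlinear Brascamp--Lieb inequality of Bennett, Bez,
Buschenhenke, Cowling and Flock~\cite{BBBCF}. For a fixed smooth operation and
fixed exponents, it gives Young's inequality on small neighborhoods with
$1+\varepsilon$ times the Euclidean constant. Such a factor conceals the effect
of curvature. It also prevents the passage to Shannon's entropy, in which its
logarithm is divided by a quantity tending to zero.

In this paper we prove the following for independent variables of finite
entropy, where $Z$ is their Fr\'echet mean with weights $w_i$.
\begin{itemize}
\item Every point of positive Ricci curvature is the center of a ball in
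which~\eqref{epi} holds, with no loss, for all $m$, all weights and all
densities (Theorem~\ref{thm:local} and Corollary~\ref{cor:local}).
\item A manifold satisfies $\Ric\geq K$ if and only if, for every $K'<K$, a
form of the EPI with a correction proportional to $K'$ holds near each point
(Theorem~\ref{thm:char}).
\item On the sphere $S^n$ with $n$ large enough, the midpoint $Z$ of $X$ and
$Y$ satisfies $N(Z)\geq\frac14(N(X)+N(Y))$, whatever their supports
(Theorem~\ref{thm:sphere}).
\end{itemize}
The first two statements are local. We do not settle whether~\eqref{epi} holds
globally on every manifold with $\Ric\geq0$, and we treat Shannon's entropy
only.

The proof in~\cite{Rioul18} needs the Jacobian matrices of two transport maps
to be simultaneously triangular, a property which a nonlinear mean destroys. We
keep the idea of working with a quantity invariant under transformations, but
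use normal variables as \emph{observation noise}. At each step we observe the
best additive approximation of $Z$, apply the Euclidean EPI to the
observations, and condition on them. This is an entropic form of the induction
on scales of~\cite{BBBCF}, and a discrete form of Eldan's stochastic
localization~\cite{Eldan}. Related processes were used for the linear EPI
in~\cite{Lehec,EldanMikulincer}. The point here is that each step costs only
the \emph{square} of the nonlinearity, which the Ricci curvature can absorb.

\begin{Notation}
Logarithms are natural. The inputs $X_1,\ldots,X_m$ ($m\geq2$) are always
independent and, unless otherwise stated, have compact supports and densities
of finite entropy. We write $X=(X_1,\ldots,X_m)$ and $X_{-i}=(X_j)_{j\neq i}$.
The vectors $w=(w_i)$ and $\lambda=(\lambda_i)$ have positive entries summing
to one, and $H(\lambda)=-\sum_i\lambda_i\log\lambda_i$. Starred variables are
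standard normal and independent of each other and of the inputs. For a random
vector $U$ we set $\Var U=\E|U-\E U|^2$.
\end{Notation}

Our two classical ingredients are the following.

\begin{Lemma}[Euclidean EPI~\cite{Stam,Lieb,DCT}]\label{lem:epi}
If $U_1,\ldots,U_m\in\R^k$ are independent with finite second moments and
finite entropies, then
$h(\sum_iU_i)\geq\sum_i\lambda_ih(U_i)+\frac k2H(\lambda)$.
\end{Lemma}

\begin{Lemma}[Normal Channel]\label{lem:channel}
If $U\in\R^k$ and $X^*$ is independent of $(U,V)$, then for any measurable
function $\zeta$,
\[
I(U;U+X^*\,|\,V)\leq\frac k2\log\Bigl(1+\frac1k\E|U-\zeta(V)|^2\Bigr)
\leq\frac12\E|U-\zeta(V)|^2 .
\]
\end{Lemma}
\noindent Indeed, the left side is at most $h(U-\zeta(V)+X^*)-h(X^*)$, and the
normal law maximizes entropy for a given second moment.

Section~\ref{sec:prelim} separates the deficit in~\eqref{epi} into an
information term and a geometric term. Section~\ref{sec:info} shows how the
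information term responds to a noisy observation. Section~\ref{sec:nonlinear}
iterates this to obtain an EPI for nearly additive maps. The Riemannian
inequalities follow in Section~\ref{sec:riem}, and Section~\ref{sec:concl}
lists what remains open.

\section{Preliminary Definitions and Properties}\label{sec:prelim}

Let $\M$ be a smooth, complete, connected Riemannian manifold of dimension
$n\geq2$, with distance $d$ and closed balls $B(o,\delta)$.

\begin{Definition}[Entropy Power]
If $Y\in\M$ has density $f$ with respect to the Riemannian volume, then
$h(Y)=-\E\log f(Y)$ and $N(Y)=e^{2h(Y)/n}$.
\end{Definition}

\begin{Definition}[Fr\'echet Mean]
The Fr\'echet mean of $x_1,\ldots,x_m\in\M$ with weights $w$ is the minimizer
of $z\mapsto\sum_iw_i\,d(z,x_i)^2$, when it is unique.
\end{Definition}
\noindent In $\R^n$ it is $\sum_iw_ix_i$. For two points with equal weights it
is the midpoint of the shortest geodesic.

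\begin{Definition}[Deficit]
For $Z=F(X)\in\M$ and weights $w$, let
\[
\Delta_\lambda=h(Z)-\sum_i\lambda_i\bigl(h(X_i)+n\log w_i\bigr)
-\frac n2H(\lambda).
\]
\end{Definition}

The next equivalence goes back to Lieb~\cite{Lieb}; see~\cite{Rioul18} for a
more general form.

\begin{Lemma}[Linearization]\label{lem:lin}
For $b\in\R$, one has $N(Z)\geq e^{2b/n}\sum_iw_i^2N(X_i)$ if and only if
$\Delta_\lambda\geq b$ for all $\lambda$.
\end{Lemma}
\begin{proof}
We have $\frac2n\Delta_\lambda=\log N(Z)-\sum_i\lambda_i\log
(w_i^2N(X_i)/\lambda_i)$. By concavity of the logarithm, the last sum is at
most $\log\sum_iw_i^2N(X_i)$, with equality when $\lambda_i$ is proportional to
$w_i^2N(X_i)$.
\end{proof}

\begin{Definition}[Information Term]
For $Z=F(X)$ and side information $\Theta$, let
\[
\I_\lambda=\sum_i\lambda_iI(X_{-i};Z),\qquad
\I_\lambda(\Theta)=\sum_i\lambda_iI(X_{-i};Z\,|\,\Theta).
\]
\end{Definition}
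\noindent These quantities are nonnegative. They do not change under separate
one-to-one transformations of $X_1,\ldots,X_m$ and $Z$, so they can be computed
in any charts. For a sum in $\R^n$, Lemma~\ref{lem:epi} says that
$\I_\lambda\geq\frac n2H(\lambda)$.

\begin{Lemma}[Splitting of the Deficit]\label{lem:split}
Suppose that $Z$ has compact support and that, for almost every $x_{-i}$, the
map $x_i\mapsto F(x)$ is smooth and one-to-one on a set of full probability,
with Jacobian determinant $w_i^ne^{\Gamma_i(x)}$, where $\Gamma_i$ is bounded
below. Then $\E\Gamma_i(X)$ is finite and
\begin{equation}\label{split}
\Delta_\lambda=\Bigl(\I_\lambda-\frac n2H(\lambda)\Bigr)
+\sum_i\lambda_i\,\E\Gamma_i(X).
\end{equation}
\end{Lemma}
\begin{proof}
A change of variables gives $h(Z|X_{-i})=h(X_i)+n\log w_i+\E\Gamma_i(X)$. This
is bounded above since $Z$ has compact support. Now average the identities
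$h(Z)=h(Z|X_{-i})+I(X_{-i};Z)$ with weights $\lambda_i$.
\end{proof}

\section{An Information Inequality for Noisy Observations}\label{sec:info}

The following inequality needs no structure on the spaces where $X_i$ and $Z$
take their values. Its use of the chain rule is in the spirit of the doubling
argument of~\cite{GengNair} and the fibring lemma of~\cite{GGMT}.

\begin{Theorem}[Observation Inequality]\label{thm:obs}
Let $Z=F(X)$, let $\xi_1,\ldots,\xi_m$ be bounded measurable functions with
values in $\R^k$, and set
\[
\Theta_i=\xi_i(X_i)+\sqrt{\lambda_i}\,X_i^*,\qquad
\Theta=(\Theta_1,\ldots,\Theta_m),\qquad \Sigma=\sum_i\Theta_i .
\]
Then the $X_i$ are independent given $\Theta$, and
\begin{equation}\label{obs}
\I_\lambda\geq\I_\lambda(\Theta)-I(\Sigma;X\,|\,Z).
\end{equation}
Moreover, $I(\Sigma;X|Z)\leq\frac12\E|\sum_i\xi_i(X_i)-\zeta(Z)|^2$ for any
measurable $\zeta$.
\end{Theorem}

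\begin{proof}
The pairs $(X_i,\Theta_i)$ are independent, which gives the first assertion.
Since the $\xi_i$ are bounded, $I(\Theta;X)$ is finite. Expanding
$I(X_{-i},\Theta;Z)$ in two ways,
\[
I(X_{-i};Z)=I(X_{-i};Z|\Theta)+I(\Theta;Z)-I(\Theta;Z|X_{-i}).
\]
As $Z$ is a function of $X$, data processing gives
\[
I(\Theta;Z|X_{-i})\leq I(\Theta;X|X_{-i})=I(\Theta_i;X_i),\qquad
I(\Theta;Z)\geq I(\Sigma;Z)=I(\Sigma;X)-I(\Sigma;X|Z).
\]
Therefore
\[
\I_\lambda\geq\I_\lambda(\Theta)-I(\Sigma;X|Z)
+\Bigl[I(\Sigma;X)-\sum_i\lambda_iI(\Theta_i;X_i)\Bigr].
\]
The noise $\sum_i\sqrt{\lambda_i}X_i^*$ in $\Sigma$ is standard normal. Hence
the bracket equals $h(\Sigma)-\sum_i\lambda_ih(\Theta_i)-\frac k2H(\lambda)$,
which is nonnegative by Lemma~\ref{lem:epi}. The last assertion is
Lemma~\ref{lem:channel}.
\end{proof}

\section{A Nonlinear Version of the EPI}\label{sec:nonlinear}

\begin{Definition}[Nearly Additive Map]
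Let $\Omega=\Omega_1\times\cdots\times\Omega_m$, where the
$\Omega_i\subset\R^n$ are compact and convex. A map $F$ with values in $\R^n$,
of class $C^2$ near $\Omega$, is \emph{nearly additive with constant $M$} if on
$\Omega$,
\begin{equation}\label{near}
\|\partial_iF-\mathbf I\|\leq\tfrac12,\qquad
|\partial_i\partial_jF[u,u']|\leq M|u||u'|\quad(i\neq j,\ u,u'\in\R^n).
\end{equation}
Here $\partial_i$ is the derivative in $x_i\in\R^n$ and $\|\cdot\|$ is the
operator norm.
\end{Definition}

In the next three statements, $F$ is such a map, $X$ takes values in $\Omega$
and $Z=F(X)$.

\begin{Lemma}[Additive Approximation]\label{lem:anova}
Let $F_i(x_i)$ be the average of $F(x_i,X_{-i})$ over $X_{-i}$. Then
\begin{equation}\label{bilip}
\tfrac12|x-x'|\leq|F_i(x)-F_i(x')|\leq\tfrac32|x-x'|\qquad(x,x'\in\Omega_i)
\end{equation}
and
\begin{equation}\label{anova}
\E\Bigl|\sum_iF_i(X_i)-Z-(m-1)\E Z\Bigr|^2\leq M^2\sum_{i<j}\Var X_i\,\Var X_j .
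\end{equation}
\end{Lemma}

\begin{proof}
The derivative of $F_i$ is within $\frac12$ of $\mathbf I$ on a convex set,
whence~\eqref{bilip}. Let $Z=\sum_SZ_S$ be the orthogonal Hoeffding
decomposition over subsets $S\subset\{1,\ldots,m\}$; see~\cite{EfronStein}. The
left side of~\eqref{anova} is
\[
\sum_{|S|\geq2}\E|Z_S|^2\leq\sum_{i<j}\sum_{S\ni i,j}\E|Z_S|^2
=\frac14\sum_{i<j}\E|Z-Z^{(i)}-Z^{(j)}+Z^{(ij)}|^2,
\]
where a superscript $i$ means that $X_i$ is replaced by an independent copy
$X_i'$. By~\eqref{near}, the double difference has norm at most
$M|X_i-X_i'||X_j-X_j'|$. Finally, $\E|X_i-X_i'|^2=2\Var X_i$.
\end{proof}

The linear EPI is recovered at small scales, provided the rescaled inputs stay
in a compact family.

\begin{Lemma}[Small Scales]\label{lem:small}
Fix $F$, $\lambda$, $R<\infty$ and $\varepsilon>0$. There is $s_*>0$ such that
$\I_\lambda\geq\frac n2H(\lambda)-\varepsilon$ whenever $X=a+sU$ with
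$a\in\Omega$, $0<s\leq s_*$ and $D(U\|U^*)\leq R$. Here $D$ is the
Kullback--Leibler divergence on $\R^{mn}$.
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $s\to0$. The laws with
$D(U\|U^*)\leq R$ form a weakly compact set, and they have finite second
moments and finite entropies. Along a subsequence, $a\to\bar a$ and $U$
converges in law to some $\bar U$ in this set, with independent components. By
uniform continuity of the derivative of $F$,
\[
\Bigl(U,\ \frac{F(a+sU)-F(a)}s\Bigr)\longrightarrow
\Bigl(\bar U,\ \sum_iA_i\bar U_i\Bigr)\quad\text{in law},
\]
where the $A_i=\partial_iF(\bar a)$ are invertible. Mutual information is lower
semicontinuous under convergence in law~\cite{Posner}. So Lemma~\ref{lem:epi},
applied to the $A_i\bar U_i$, gives $\liminf\I_\lambda\geq\frac n2H(\lambda)$,
a contradiction.
\end{proof}

\begin{Theorem}[Nonlinear EPI]\label{thm:nonlinear}
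If $F$ is nearly additive with constant $M$, then for every $\lambda$,
\begin{equation}\label{nonlinear}
\I_\lambda\geq\frac n2H(\lambda)-8nM^2\sum_i(1-\lambda_i)\Var X_i .
\end{equation}
\end{Theorem}

\begin{proof}
Let $v_i=\Var X_i$. Choose $s_0$ so that $v_i\leq4n\lambda_is_0^2$ for all $i$,
and set $s_k^2=2^{-k}s_0^2$.

\emph{The observations.} Let $\G_0$ be the trivial $\sigma$-field, and suppose
that the $X_i$ are independent given $\G_{k-1}$. Let $F_{i,k}$ be the functions
of Lemma~\ref{lem:anova} for the conditional law of $X$ given $\G_{k-1}$. With
fresh noises, put
\[
\Theta_{i,k}=\frac{F_{i,k}(X_i)}{s_k}+\sqrt{\lambda_i}\,X^*_{i,k},
\]
and let $\G_k$ be generated by $\G_{k-1}$ and $\Theta^{k}=(\Theta_{i,k})_i$.
The $X_i$ are then independent given $\G_k$. Write $v_{i,k}=\Var(X_i|\G_k)$.
Applying Theorem~\ref{thm:obs} and~\eqref{anova} conditionally on $\G_k$, and
using $2s_{k+1}^2=s_k^2$, we get
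\begin{equation}\label{step}
\I_\lambda(\G_k)\geq\I_\lambda(\G_{k+1})
-\frac{M^2}{s_k^2}\sum_{i<j}\E[v_{i,k}v_{j,k}].
\end{equation}

\emph{The total cost.} By~\eqref{bilip},
$v_{i,k}\leq4\Var(F_{i,k}(X_i)|\G_k)$. The estimate $s_k\Theta_{i,k}$ of
$F_{i,k}(X_i)$ has mean squared error $n\lambda_is_k^2$. Since conditioning
also reduces variance on average,
\begin{equation}\label{postvar}
\E[v_{i,k}|\G_{k-1}]\leq\min\bigl(v_{i,k-1},\,4n\lambda_is_k^2\bigr).
\end{equation}
Given $\G_{k-1}$, the variable $v_{i,k}$ depends only on $\Theta_{i,k}$, so
$v_{i,k}$ and $v_{j,k}$ are conditionally independent for $i\neq j$. Thus for
all $k\geq0$,
\[
\E[v_{i,k}v_{j,k}]\leq\min\bigl(v_iv_j,\,16n^2\lambda_i\lambda_js_k^4\bigr).
\]
For $A,B>0$ we have $\sum_k\min(A/s_k^2,Bs_k^2)\leq4\sqrt{AB}$, by summing two
geometric series. Hence the costs in~\eqref{step} add up to at most
\[
16nM^2\sum_{i<j}\sqrt{\lambda_i\lambda_jv_iv_j}
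\leq8nM^2\sum_{i<j}(\lambda_jv_i+\lambda_iv_j)
=8nM^2\sum_i(1-\lambda_i)v_i .
\]

\emph{The limit.} It remains to prove
$\liminf_k\I_\lambda(\G_k)\geq\frac n2H(\lambda)$. Below, $C_1,C_2,C_3$ may
depend on everything except $k$. Partition $\Omega$ into at most
$C_1s_k^{-mn}$ Borel cells of diameter at most $s_k$, and let $\hat X$ be a
fixed point of the cell containing $X$. By Lemma~\ref{lem:channel}
and~\eqref{bilip}, for $1\leq l\leq k$,
\[
I(X;\Theta^l\,|\,\hat X,\G_{l-1})
\leq\sum_i\frac{\E|F_{i,l}(X_i)-F_{i,l}(\hat X_i)|^2}{2\lambda_is_l^2}
\leq2^{l-k}\sum_i\frac9{8\lambda_i}.
\]
Consequently,
\[
I(X;\G_k)\leq H(\hat X)+I(X;\G_k|\hat X)\leq-mn\log s_k+C_2 .
\]
Let $a=\E[X|\G_k]\in\Omega$ and $U=(X-a)/s_k$. Then
$h(U|\G_k)\geq h(X)-C_2$, and $\E|U|^2\leq4n$ by~\eqref{postvar}. So the
divergence of the conditional law of $U$ from the standard normal law has
expectation
\[
-h(U|\G_k)+\frac{mn}2\log2\pi+\frac12\E|U|^2\leq C_3 .
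\]
It is therefore at most $R$ with probability at least $1-C_3/R$. On this event
apply Lemma~\ref{lem:small}, and elsewhere use nonnegativity. For $R>C_3$ this
gives $\liminf_k\I_\lambda(\G_k)\geq(1-C_3/R)\frac n2H(\lambda)$. Let
$R\to\infty$.
\end{proof}

\begin{Remark}
An error of order $M^2$ is unavoidable. In $\R^3$, take
$F(x,y)=x+y+M\,x\times y$ with standard normal inputs conditioned on the ball
of radius $1/(2M)$. The conditioning has an exponentially small effect as
$M\to0$. Up to this effect, $Z$ has covariance $(2+2M^2)\mathbf I$, while
$\det\partial_xF=1+M^2|y|^2$. Bounding $h(Z)$ by the normal entropy gives
$\I_{(1/2,1/2)}\leq\frac32\log2-\frac32M^2+O(M^4)$.
\end{Remark}

The main term of~\eqref{nonlinear} is approached by concentrated normal inputs.
We need this only for $m=2$.

\begin{Lemma}[Concentrated Inputs]\label{lem:sharp}
Let $F$ be a smooth $\M$-valued map near $(x_1,x_2)\in\M^2$ whose two partial
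derivatives are invertible there. There are inputs with supports shrinking to
$x_1$ and $x_2$ along which $\limsup\I_{(1/2,1/2)}\leq\frac n2\log2$.
\end{Lemma}

\begin{proof}
In charts, let $X_i=x_i+\sigma\,\partial_iF(x_1,x_2)^{-1}U_i$, where $U_i$ is
standard normal conditioned on $|U_i|\leq\sigma^{-1/2}$. Then
\[
\frac{Z-F(x_1,x_2)}\sigma=U_1+U_2+O\bigl(\sigma|U_1|^2+\sigma|U_2|^2\bigr)
\]
has covariance tending to $2\mathbf I$ as $\sigma\to0$. Hence
$h(Z)\leq\frac n2\log(4\pi e\sigma^2)+o(1)$. A change of variables gives
$h(Z|X_{-i})=\frac n2\log(2\pi e\sigma^2)+o(1)$.
\end{proof}

\section{Riemannian Versions of the EPI}\label{sec:riem}

\subsection{Fr\'echet Means in Small Balls and Ricci Curvature}

\begin{Definition}[Regularity Radius]
A number $\varrho>0$ is a \emph{regularity radius} at $o\in\M$ if, on
$B(o,\varrho)$, the injectivity radius is at least $\varrho$ and the curvature
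tensor satisfies $\|R\|\leq\varrho^{-2}$ and $\|\nabla R\|\leq\varrho^{-3}$.
The norms are those of multilinear maps, that is, suprema over unit vectors.
\end{Definition}

Every point has a regularity radius. If $\delta/\varrho$ is below a universal
constant, $B(o,\delta)$ is geodesically convex and points
$x_1,\ldots,x_m\in B(o,\delta)$ have a unique Fr\'echet mean $z$. It lies in
$B(o,\delta)$, depends smoothly on the points, and solves
\begin{equation}\label{karcher}
\sum_kw_k\log_zx_k=0,
\end{equation}
where $\log_z=\exp_z^{-1}$. The Hessians of the functions $d(\cdot,x_k)^2$ are
positive definite on the ball. See~\cite{Karcher,Afsari} for these facts,
and~\cite{Petersen} for the standard comparison geometry used below. For
$Z$ the Fr\'echet mean of $X_1,\ldots,X_m$, define
\[
\V_\lambda=\sum_i\frac{2w_i+\lambda_i}6\,\E\,d(Z,X_i)^2 .
\]

\begin{Theorem}[Riemannian EPI]\label{thm:local}
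There are universal constants $c,C>0$ with the following property. Let
$\varrho$ be a regularity radius at $o$, let $0<\delta\leq c\varrho$, and
suppose that $\Ric\geq K$ on $B(o,\delta)$, where $K\in\R$. Then for all $m$,
$w$, $\lambda$ and all independent $X_1,\ldots,X_m\in B(o,\delta)$ of finite
entropy,
\begin{equation}\label{local}
\Delta_\lambda\geq\Bigl(K-\frac{Cn\delta^2}{\varrho^4}\Bigr)\V_\lambda .
\end{equation}
\end{Theorem}

Both sides of~\eqref{local} are invariant under scaling of the metric, so we
take $\varrho=1$ until the end of its proof. The constants in $O(\cdot)$ are
universal. In particular they do not depend on $n$, $m$ or $w$.

\begin{Lemma}[Variation of the Logarithm]\label{lem:jacobi}
Let $z(a,b)$ and $x(a,b)$ be smooth two-parameter families in $B(o,2\delta)$,
let $\nu=\log_zx$, and let $P$ be the parallel transport from $x$ to $z$. Put
\[
\kappa_a=|\partial_az|+|\partial_ax|,\quad
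\kappa_b=|\partial_bz|+|\partial_bx|,\quad
\kappa_{ab}=|\nabla_b\partial_az|+|\nabla_b\partial_ax| .
\]
Then
\begin{align}
\nabla_a\nu&=P\partial_ax-\partial_az+O(\delta^2\kappa_a),\label{first}\\
\nabla_b\nabla_a\nu&=P\nabla_b\partial_ax-\nabla_b\partial_az
+O(\delta^2\kappa_{ab}+\delta\kappa_a\kappa_b).\label{second}
\end{align}
\end{Lemma}

\begin{proof}
Let $\gamma=\exp_z(t\nu)$ for $0\leq t\leq1$, and put $T=\partial_t\gamma$,
$J=\partial_a\gamma$, $\tilde J=\partial_b\gamma$ and $W=\nabla_bJ$. Then
$|T|\leq4\delta$. Primes denote $\nabla_t$. In a parallel frame, any field $V$
along $\gamma$ satisfies
\begin{equation}\label{interp}
|V|\leq|V(0)|+|V(1)|+\max|V''|,\qquad|V'-V(1)+V(0)|\leq\max|V''| .
\end{equation}
The Jacobi equation $J''=R(T,J)T$ gives $J''=O(\delta^2|J|)$. For small
$\delta$, \eqref{interp} then yields $J,J'=O(\kappa_a)$ and
$J'(0)=J(1)-J(0)+O(\delta^2\kappa_a)$. This is~\eqref{first}, because
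$\nabla_aT=J'$. Likewise $\tilde J,\tilde J'=O(\kappa_b)$. Commuting
derivatives,
\[
W''=\nabla_b\bigl(R(T,J)T\bigr)+R(T,\tilde J)J'
+\nabla_t\bigl(R(T,\tilde J)J\bigr).
\]
Expand this using $\nabla_bT=\tilde J'$ and $T'=0$. Apart from $R(T,W)T$, each
term contains $R$ or $\nabla R$, at least one factor $T$, one of $J,J'$ and one
of $\tilde J,\tilde J'$. Thus $W''=O(\delta^2|W|+\delta\kappa_a\kappa_b)$. By
\eqref{interp},
$W'(0)=W(1)-W(0)+O(\delta^2\kappa_{ab}+\delta\kappa_a\kappa_b)$. Since
$\nabla_b\nabla_aT=W'+R(\tilde J,T)J$, \eqref{second} follows.
\end{proof}

\begin{Lemma}[The Mean Is Nearly Additive]\label{lem:mean}
Identify $T_o\M$ with $\R^n$ and let $\Omega_i=\{|y|\leq w_i\delta\}$. The map
$F$ which sends $(y_i)_i=(w_i\log_ox_i)_i$ to $\log_oz$, where $z$ is the
Fr\'echet mean, is nearly additive with constant $O(\delta)$.
\end{Lemma}

\begin{proof}
Fix $i\neq j$ and unit vectors $u,u'$, and replace $y_i,y_j$ by
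$y_i+au,\ y_j+bu'$. By~\eqref{first}, the derivative of $\log_o$ is within
$O(\delta^2)$ of parallel transport. So $w_i\partial_ax_i$ is within
$O(\delta^2)$ of the transport of $u$ to $x_i$. Differentiating~\eqref{karcher}
with~\eqref{first} gives
\[
\partial_az=w_iP\partial_ax_i+O\bigl(\delta^2(1+|\partial_az|)\bigr).
\]
Hence $\partial_az=O(1)$, and $\partial_aF$ is within $O(\delta^2)$ of the
transport of $u$ around the geodesic triangle $o,x_i,z$. The geodesics from $o$
to the opposite side fill this triangle with a surface of area $O(\delta^2)$.
As $\|R\|\leq1$, the holonomy is $\mathbf I+O(\delta^2)$. Thus
$\partial_iF=\mathbf I+O(\delta^2)$.

No $x_k$ depends on both parameters, so $\nabla_b\partial_ax_k=0$. For the pair
$(z,x_k)$ we have $\kappa_a=O(1+\mathbf 1_{k=i}/w_i)$ and
$\kappa_b=O(1+\mathbf 1_{k=j}/w_j)$. Since $i\neq j$, the average of
$\kappa_a\kappa_b$ with weights $w_k$ is $O(1)$. Differentiating
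\eqref{karcher} twice with~\eqref{second} therefore gives
\[
\nabla_b\partial_az=O(\delta^2|\nabla_b\partial_az|+\delta),
\]
so $\nabla_b\partial_az=O(\delta)$. Finally, \eqref{second} applied to
$\log_oz$ gives $\partial_b\partial_aF=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:mean}, each map $x_i\mapsto z$ is one-to-one. We estimate the
two terms of~\eqref{split}.

\emph{The information term.} Let $Y_j=w_j\log_oX_j$. For small $c$, the map
$\log_o$ is $2$-Lipschitz on the ball. The centered conditional expectations of
$\log_oZ-\log_oX_i$ given the individual $X_j$ are orthogonal. Keeping those
with $j\neq i$ and using~\eqref{bilip},
\[
4\,\E\,d(Z,X_i)^2\geq\E|\log_oZ-\log_oX_i|^2
\geq\sum_{j\neq i}\Var F_j(Y_j)\geq\frac14\sum_{j\neq i}\Var Y_j .
\]
Averaging with weights $\lambda_i$ gives
$\sum_j(1-\lambda_j)\Var Y_j\leq96\,\V_\lambda$. By
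Theorem~\ref{thm:nonlinear} and Lemma~\ref{lem:mean},
\begin{equation}\label{infoterm}
\I_\lambda-\frac n2H(\lambda)\geq-Cn\delta^2\,\V_\lambda .
\end{equation}

\emph{The geometric term.} Let $Q(z,x)$ be the Hessian at $z$ of
$\frac12d(\cdot,x)^2$, let $\bar Q=\sum_kw_kQ(z,x_k)$, and let $A(z,x)$ be the
Jacobian determinant of $\exp_z$ at $\log_zx$. By~\eqref{karcher}, the
derivative of $z$ in $x_i$ is $w_i\bar Q^{-1}\circ d(\log_z)_{x_i}$. Thus
\begin{equation}\label{gamma}
\Gamma_i=-\log\det\bar Q-\log A(z,x_i).
\end{equation}
The second variation formula, tested on the fields $tE(t)$ with $E$ parallel
along the geodesic from $x$ to $z$, gives
\[
\Tr Q(z,x)\leq n-\int_0^1t^2\Ric(T,T)\,dt\leq n-\frac K3d(z,x)^2 .
\]
Since $\bar Q$ is positive definite,
$-\log\det\bar Q\geq n-\Tr\bar Q\geq\frac K3\sum_kw_kd(z,x_k)^2$. In polar
coordinates around $z$ we have $r\,\partial_r\log A(z,x)=\Tr Q(x,z)-n\leq
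-Kr^2/3$, so $-\log A(z,x_i)\geq\frac K6d(z,x_i)^2$. Hence
$\sum_i\lambda_i\E\Gamma_i\geq K\V_\lambda$. Adding~\eqref{infoterm} completes
the proof.
\end{proof}

Lemma~\ref{lem:lin} and the bound $\V_\lambda\leq2\delta^2$ turn~\eqref{local}
into statements on entropy powers.

\begin{Corollary}[Shannon's EPI under Positive Curvature]\label{cor:local}
In the setting of Theorem~\ref{thm:local}, if $K>0$ and
$\delta^2\leq K\varrho^4/(Cn)$, then
\[
N(Z)\geq\sum_iw_i^2N(X_i).
\]
If $K=0$, the same holds with the factor $e^{-4C(\delta/\varrho)^4}$ on the
right side.
\end{Corollary}

\begin{Remark}
When $K\geq\kappa n/\varrho^2$, the admissible radius is at least a universal
multiple of $\min(1,\sqrt\kappa)\,\varrho$, whatever the dimension. For
example, on every unit sphere $S^n$ with $n\geq2$, inequality~\eqref{epi} holds
for all $m$ and $w$ in all caps of one universal radius.
\end{Remark}

The coefficient $K$ in~\eqref{local} is the right one.

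\begin{Theorem}[Characterization of Ricci Lower Bounds]\label{thm:char}
For $K\in\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Ric\geq K$ on $\M$.
\item[(ii)] For every $K'<K$, each point is the center of a ball in which
$\Delta_\lambda\geq K'\V_\lambda$ for all $m$, $w$, $\lambda$ and all
independent inputs of finite entropy.
\item[(iii)] The same holds for $m=2$ and $w=\lambda=(\frac12,\frac12)$. That
is, the midpoint $Z$ of $X_1,X_2$ satisfies
\begin{equation}\label{mid}
h(Z)\geq\frac{h(X_1)+h(X_2)}2-\frac n2\log2+\frac{K'}8\E\,d(X_1,X_2)^2 .
\end{equation}
\end{enumerate}
Moreover, if~\eqref{epi} holds for midpoints in some neighborhood of $o$, then
$\Ric\geq0$ at $o$.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:local} shows that (i) implies (ii), which contains (iii).
Suppose that~\eqref{mid} holds near $o$. Take a unit vector $e\in T_o\M$ and
$x_1=\exp_o(te)$, $x_2=\exp_o(-te)$ with $t>0$ small. Their midpoint is $o$.
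Insert the inputs of Lemma~\ref{lem:sharp} into~\eqref{split}. In the limit,
\[
\tfrac12(\Gamma_1+\Gamma_2)(x_1,x_2)\geq K't^2/2 .
\]
The standard expansions
\[
Q(o,x_i)=\mathbf I-\tfrac{t^2}3R(\cdot,e)e+O(t^3),\qquad
\log A(o,x_i)=-\tfrac{t^2}6\Ric(e,e)+o(t^2)
\]
and~\eqref{gamma} give $\Gamma_i=\frac{t^2}2\Ric(e,e)+o(t^2)$. Letting $t\to0$
yields $\Ric(e,e)\geq K'$. This proves that (iii) implies (i). The last
assertion is the case $K'=0$, by Lemma~\ref{lem:lin}.
\end{proof}

\begin{Remark}
The characterization in~\cite{RenesseSturm} uses~\eqref{mid} for optimally
coupled variables, without the term $-\frac n2\log2$. Thus, locally,
independence costs the Euclidean amount $\frac n2\log2$ and leaves the
curvature term unchanged to leading order.
\end{Remark}

\subsection{Midpoints on Spheres of Large Dimension}

We now remove the restriction on supports for the unit sphere
$S^n\subset\R^{n+1}$. In this subsection the two inputs are denoted by $X$ and
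$Y$, and $|\cdot|$ is the norm of $\R^{n+1}$. The midpoint is
$Z=(X+Y)/|X+Y|$, which is defined almost surely. Put
\[
L=\log\frac2{|X+Y|}=-\log\cos\frac{d(X,Y)}2\geq0 .
\]
For fixed $y$, the map $x\mapsto z$ halves the radius in polar coordinates
around $y$. It is one-to-one, with Jacobian determinant
$\frac12(\sin(d/2)/\sin d)^{n-1}=2^{-n}e^{(n-1)L}$. By Lemma~\ref{lem:split},
$\E L$ is finite and
\begin{equation}\label{splitsphere}
\Delta_\lambda=\I_\lambda-\frac n2H(\lambda)+(n-1)\,\E L .
\end{equation}

\begin{Theorem}[EPI on the Sphere]\label{thm:sphere}
For every $\varepsilon>0$ there is $n_0$ such that, for all $n\geq n_0$ and all
independent $X,Y\in S^n$ of finite entropy,
\begin{equation}\label{sphere}
N(Z)\geq\frac{N(X)+N(Y)}4\;e^{(2-\varepsilon)\E L}.
\end{equation}
In particular, $N(Z)\geq\frac14(N(X)+N(Y))$ on every sphere of sufficiently
large dimension. In no dimension can $2-\varepsilon$ be replaced by a number
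greater than $2-2/n$.
\end{Theorem}

Two lemmas are needed. The first says that $X+Y$ is a function of $Z$ up to a
radial error of product form.

\begin{Lemma}[Radial Error]\label{lem:radial}
There is $o\in S^n$ such that
$\E(|X+Y|-2Z\cdot o)^2\leq36\,(\E|X-Y|^2)^2$.
\end{Lemma}

\begin{proof}
Let $a=|X+Y|$. For any $o\in S^n$, since $Z\cdot X=Z\cdot Y=a/2$,
\[
a-2Z\cdot o=2Z\cdot(X-o)=2Z\cdot(Y-o)=\frac2a\,(X-o)\cdot(Y-o).
\]
We claim that $|a-2Z\cdot o|\leq4|X-o||Y-o|$. If $a\geq1$, use the last
expression. If $a<1$, then $|X-o|+|Y-o|\geq2-a>1$, so one of these distances
exceeds $\frac12$, and the middle expressions give the claim.

If $X'$ is an independent copy of $X$, then
\[
\E|X-X'|^2+\E|Y-X'|^2=2\Var X+\E|X-Y|^2\leq3\E|X-Y|^2 .
\]
So some $o$ satisfies $\E|X-o|^2+\E|Y-o|^2\leq3\E|X-Y|^2$. Square the claim,
and use independence and the arithmetic-geometric mean inequality.
\end{proof}

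The second lemma treats inputs in two small caps, which may be far apart.

\begin{Lemma}[Two Small Caps]\label{lem:caps}
For each $\alpha\in(0,1)$ there is $C_\alpha\geq1$, independent of $n$, with
the following property. If $x_0,y_0\in S^n$, $|x_0+y_0|\geq\alpha$, and
$|X-x_0|,|Y-y_0|\leq\rho\leq1/C_\alpha$ almost surely, then
\[
\I_\lambda\geq\frac n2H(\lambda)
-C_\alpha n\rho^2\bigl(\E|X-Y|^2+\rho^2\bigr).
\]
\end{Lemma}

\begin{proof}
Let $a_0=|x_0+y_0|$ and $z_0=(x_0+y_0)/a_0$. A bar denotes orthogonal
projection onto $z_0^\perp\simeq\R^n$. Put
$\omega(\bar x)=(1-|\bar x|^2)^{1/2}$. Then $\bar y_0=-\bar x_0$,
$|\bar x_0|=|x_0-y_0|/2$ and $\omega(\bar x_0)=a_0/2$. If
$\rho\leq\alpha^2/16$, then $\omega\geq\alpha/4$ on the balls of radius $\rho$
around $\bar x_0$ and $\bar y_0$. Also $X=\bar X+\omega(\bar X)z_0$, and
similarly for $Y$. On the product of these balls, define
\[
F(\bar x,\bar y)=\varphi\cdot(\bar x+\bar y),\qquad
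\varphi=\frac{a_0}{\omega(\bar x)+\omega(\bar y)} .
\]
The midpoint is $(F+a_0z_0)/|F+a_0z_0|$, a one-to-one function of $F$.

Let $\tau=|\bar x_0|+\rho\leq2$, and let constants depend only on $\alpha$.
Since $\nabla\omega=-\bar x/\omega$, the first derivatives and the mixed second
derivative of $\varphi$ have norm $O(\tau)$. Moreover
$\varphi(\bar x_0,\bar y_0)=1$ and $|\bar x+\bar y|\leq2\rho$. By the product
rule, both partial derivatives of $F$ are $\mathbf I+O(\rho)$, and its mixed
derivative is $O(\tau)$. For small $\rho$, Theorem~\ref{thm:nonlinear} applies
with error $O(n\tau^2\rho^2)$. Finally $\tau\leq\frac12|X-Y|+2\rho$ almost
surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Let $v=\E L>0$ and $u=\min(v,1)$. As $|X-Y|^2=4(1-e^{-2L})\leq\min(8L,4)$, we
have $\E|X-Y|^2\leq8u$. Take $\alpha,\beta\in(0,1)$ with
$4\sqrt\beta\leq\alpha$ and $2\sqrt\beta\leq1/C_\alpha$, and set
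\[
\rho^2=\beta u^{1/2},\qquad s^2=\frac{\beta u^{2/3}}{8n}.
\]
The constants $C_1,C_2,C_3$ below are universal.

\emph{One observation in $\R^{n+1}$.} Apply Theorem~\ref{thm:obs} with
\[
\Theta_1=X/s+\sqrt{\lambda_1}X^*,\qquad\Theta_2=Y/s+\sqrt{\lambda_2}Y^* .
\]
The signal in $\Sigma$ is $|X+Y|Z/s$. Given $Z$, the component of $\Sigma$
orthogonal to $Z$ is pure noise, so Lemma~\ref{lem:channel} applies with
$k=1$. By Lemma~\ref{lem:radial} and $\log(1+t)\leq\frac43t^{3/4}$,
\begin{equation}\label{e1}
\I_\lambda\geq\I_\lambda(\Theta)
-\frac12\log\Bigl(1+\frac{C_1nu^{4/3}}\beta\Bigr)
\geq\I_\lambda(\Theta)-C_2\Bigl(\frac n\beta\Bigr)^{3/4}u .
\end{equation}

\emph{Removing the tails.} Let $E_1$ and $E_2$ be the indicators of
$|X-s\Theta_1|\leq\rho$ and $|Y-s\Theta_2|\leq\rho$, and let $E=(E_1,E_2)$.
Since $\E e^{|X^*|^2/4}=2^{(n+1)/2}\leq e^n$,
\[
\P(E_i=0)\leq\P\bigl(|X^*|^2>8nu^{-1/6}\bigr)\leq p:=\exp(-nu^{-1/6}).
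\]
The binary entropy of $q$ is at most $2\sqrt q$, so $H(E)\leq4\sqrt p$.
Conditioning on $E$ raises a mutual information by at most $H(E)$. Hence
\begin{equation}\label{e2}
\I_\lambda(\Theta)\geq\I_\lambda(\Theta,E)-4\sqrt p .
\end{equation}

\emph{The conditional laws.} Given $(\Theta,E)$, the variables $X$ and $Y$ are
independent. Their entropies are almost surely finite, because
$I(X,Y;\Theta,E)<\infty$. Call $(\Theta,E)$ \emph{good} if $E_1=E_2=1$ and
$s|\Theta_1+\Theta_2|\geq\alpha+2\rho$. In that case Lemma~\ref{lem:caps}
applies with radius $2\rho$ and any $x_0,y_0$ in the conditional supports.

If $(\Theta,E)$ is not good, then either some $E_i$ vanishes, or
$|X+Y|\leq\alpha+4\rho\leq2\alpha$ and so $L\geq\log(1/\alpha)$. By Markov's
inequality, this has probability at most $2p+v/\log(1/\alpha)$. There we use
nonnegativity of mutual information, which loses at most
$\frac n2H(\lambda)\leq\frac n2$. As $4\rho^2(8u+4\rho^2)\leq48\beta u$,
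\begin{equation}\label{e3}
\I_\lambda(\Theta,E)\geq\frac n2H(\lambda)-48C_\alpha\beta nu-np
-\frac{nv}{2\log(1/\alpha)} .
\end{equation}

\emph{Choice of parameters.} From $e^{-t}\leq6!\,t^{-6}$ we get
$4\sqrt p+np\leq C_3u$. Combining~\eqref{e1}--\eqref{e3}
with~\eqref{splitsphere} and $u\leq v$,
\[
\frac{\Delta_\lambda}{nv}\geq1-\frac1{2\log(1/\alpha)}-48C_\alpha\beta
-\frac{C_2}{\beta^{3/4}n^{1/4}}-\frac{C_3+1}n .
\]
Choose $\alpha$ small, then $\beta$ small, then $n_0$ large, so that the right
side is at least $1-\varepsilon/2$ for $n\geq n_0$. These choices depend only
on $\varepsilon$. Lemma~\ref{lem:lin} now gives~\eqref{sphere}.

Finally, suppose that~\eqref{sphere} holds on $S^n$ with $\kappa$ in place of
$2-\varepsilon$. Then $\Delta_{(1/2,1/2)}\geq\frac n2\kappa\,\E L$. Take the
inputs of Lemma~\ref{lem:sharp} at two distinct, non-antipodal points.
By~\eqref{splitsphere}, $n-1\geq\frac n2\kappa$.
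\end{proof}

\section{Conclusion}\label{sec:concl}

For Fr\'echet means, the deficit in the EPI is the sum of a coordinate-free
information term and a Jacobian term. In a small ball of radius $\delta$, the
Jacobian term is bounded below by the Ricci curvature times the mean squared
spread of the inputs. Successive normal observations show that the information
term loses only $O(\delta^2)$ times the same spread. This gives Shannon's
inequality near every point of positive Ricci curvature, and a characterization
of Ricci lower bounds by independent variables. On spheres of large dimension,
one additional observation in the ambient space removes the restriction on
supports for midpoints.

The main remaining question is whether~\eqref{epi} holds for arbitrary supports
on every complete manifold with $\Ric\geq0$. Theorem~\ref{thm:char} shows that
this curvature condition is necessary. Our arguments do not give the exact
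inequality on Ricci-flat manifolds, even locally, nor the global inequality on
spheres of small dimension. It would also be of interest to extend them to the
full R\'enyi family of~\cite{DCT,Rioul18}, which would connect the present
inequality to the Riemannian Brunn--Minkowski inequality.

\end{document}
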